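# From Linear Attention to Attention Sinks: the Critical Depth of Causal Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

On a long Gaussian prompt, one softmax attention layer acts as linear attention. Language models, however, stack many layers under a causal mask. We determine how many such layers the equivalence survives, and what replaces it. We consider residual attention networks on $L$ i.i.d. Gaussian tokens, with small scores and with layers that expand norms by at most a factor $\rho$. Without a mask, the network stays linear for at least $c\log L/\log\log L$ layers. With a mask, we prove that it stays linear for

$$\frac{\log\log L}{2\log\rho}+\log_2\log\log L-O(1)$$

layers, and that the order $\log\log L$ is attained by every nondegenerate network that expands its first token. For the basic scalar head, both terms are exact. Within a bounded number of layers, this head passes from linear attention to a state in which finitely many initial tokens receive at least half of all attention. Attention sinks thus arise without training, positional encoding or a special token. For wide networks at Gaussian initialization with value variance $\sigma^2/d$, the critical depth is asymptotic to $\log\log L/\log(1+\sigma^2)$.

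## 1. Introduction

Much of transformer theory replaces softmax attention by linear attention. The large-prompt limit justifies this substitution. On a centered Gaussian token measure, the two mechanisms coincide (Castin et al., 2025). For one layer, Boursier and Boyer (2026) showed that outputs, gradients and training trajectories at finite prompt length approach this limit.

Deep language models behave differently. A few initial tokens carry unusually large activations (Sun et al., 2024) and absorb much of the attention, however long the prompt (Xiao et al., 2024). These *attention sinks* are invisible in the measure-based limit, where a single token has no mass. The causal mask is invisible too, since every long prefix of an i.i.d. prompt has the same limiting measure. This raises two questions. Up to which depth does linear attention describe a causal softmax network? And how does the description fail?

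We show that the mask sets a sharp critical depth. The first token attends only to itself, so its updates are never averaged out and it can outgrow the other tokens. To attract a typical query directly, it would need a norm of order $\log L$. The transition starts much earlier, at norm $\sqrt{\log L}$. At that size the first tokens capture a few extreme queries. These become large in turn and capture less extreme ones, until the resulting avalanche reaches the bulk of the prompt.

**Contributions.** Let $D_L$ be the first layer at which the network departs from its linear limit, and set

$$D_L^\star=\frac{\log\log L}{2\log\rho}+\log_2\log\log L. \tag{1}$$

- **Extent of the linear regime.** In any fixed dimension and for arbitrary weights with small scores, $D_L\ge D_L^\star-O(1)$. If the weights are nondegenerate and the first token grows, then $D_L=\Theta(\log\log L)$. Removing the mask from the same network gives $D_L\ge c\log L/\log\log L$.
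- **Emergence of attention sinks.** For the scalar head with identity value map, $D_L=D_L^\star+O(1)$ almost surely. Before this depth, a typical query has weights $L^{-1+o(1)}$. After it, the first $n$ tokens receive at least half of the attention, where $n$ does not depend on $L$.
- **Random initialization.** For wide networks with independent Gaussian weights at the usual scaling, we find the exact leading term of $D_L$. It does not depend on the softmax temperature.

**Related works.** The measure-based formulation is due to Vuckovic et al. (2020) and Sander et al. (2022). Finite-prompt errors were bounded by Boursier and Boyer (2026) and Bohbot et al. (2026), and Cole et al. (2026) study the stability of finite compositions on sub-Gaussian data. Gabet et al. (2026) obtain nonlinear limits by passing to Gaussian mixtures. Closest to our setting, Yang (2026) computes sharp exponents for one Gaussian layer and finds that they are the same with and without the mask. Our results show that depth separates the two cases.

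Mean-field limits of causal attention are known for bounded tokens, at a depth that does not grow with the prompt (Castin et al., 2025; Duerinckx et al., 2026; Furuya et al., 2026). In the opposite regime, the prompt is fixed and the depth diverges. There, Geshkovski et al. (2023) found leaders and nearly Boolean attention matrices without a mask, and we borrow their rescaling of the tokens. Karagodin et al. (2024) and Wu et al. (2025) showed that a causal mask favors the first token, and Chowdhury (2026) derives such a bias from iterated uniform averaging. To our knowledge, the transition between the two regimes had not been located.

Bounded scores force attention to disperse on long prompts (Veličković et al., 2025), so a sink requires growing scores. Giorlandino and Goldt (2025) study the condensation of attention at initialization when the scores are scaled with $L$. In our setting, the mask produces the required growth by itself.

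**Outline.** Section 2 introduces the model. Section 3 delimits the linear regime, Section 4 proves the emergence of sinks, and Section 5 treats random initialization. Complete proofs are in the appendix.

## 2. Measure-based view of causal attention

For $U,V\in\mathbb R^{d\times d}$, a token measure $\mu$ and a query $z$, write

$$T^{U,V}[\mu](z)=\frac{\int e^{z'^\top Uz}\,Vz'\,d\mu(z')}{\int e^{z'^\top Uz}\,d\mu(z')}.$$

**Finite-length prompt.** Let $\xi_1,\xi_2,\dots$ be i.i.d. $\mathcal N(0,I_d)$, and let $z_i^0=A_0\xi_i$. A causal residual network computes

$$z_i^{k+1}=z_i^k+T^{U_k,V_k}[\hat\mu_i^k](z_i^k),\qquad \hat\mu_i^k=\frac1i\sum_{j\le i}\delta_{z_j^k}.$$

We denote by $p_{ij}^k$ the weight that query $i$ gives to key $j$ in layer $k$. A prompt of length $L$ consists of the first $L$ tokens. The unmasked network uses $\hat\mu_L^k$ in place of $\hat\mu_i^k$.

**Infinite-length prompt.** Gaussian tilting gives $T^{U,V}[\mathcal N(0,\Gamma)](z)=V\Gamma Uz$ (Castin et al., 2025, Lemma 4.1). With or without the mask, the infinite-prompt network is therefore the linear attention network

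$$\bar z_i^k=A_k\xi_i,\qquad A_{k+1}=(I+V_k\Gamma_kU_k)A_k,\qquad \Gamma_k=A_kA_k^\top .$$

We assume that all $A_k$ are invertible.

**Whitened dynamics.** Set $x_i^k=A_k^{-1}z_i^k$, $B_k=A_k^\top U_kA_k$ and $W_k=A_{k+1}^{-1}V_kA_k$. Since $A_{k+1}=A_k+V_kA_kB_k$,

$$x_i^{k+1}=(I-W_kB_k)x_i^k+W_k\,m_i^k(B_kx_i^k),\qquad m_i^k(\theta)=\frac{\sum_{j\le i}e^{\theta\cdot x_j^k}x_j^k}{\sum_{j\le i}e^{\theta\cdot x_j^k}}. \tag{2}$$

In these coordinates the linear network leaves every token fixed. The norm $\|B_k\|$ is the attention horizon of Bohbot et al. (2026). With $\Delta_i^k=x_i^k-\xi_i$, we define the error and the *critical depth* by

$$\mathcal E_k(L)^2=\frac1L\sum_{i\le L}|\Delta_i^k|^2,\qquad D_L=\min\{k:\mathcal E_k(L)\ge 1/10\}.$$

Constants $c,C$ never depend on $L$ or $k$. In almost sure statements they may depend on the sequence $(\xi_i)$.

## 3. Extent of the linear regime

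In this section the dimension is fixed. We take small scores, which is the case most favorable to linearization.

**Assumption 1.** There are $\rho>1$ and $0<H\le(\rho-1)/(36\rho)$ such that, for all $k$,

$$\|I-W_kB_k\|+\|W_k\|\le\rho,\qquad \|B_k\|\le H.$$

The first condition ensures that one layer multiplies the largest norm in any prefix by at most $\rho$.

**Theorem 1.** *Under Assumption 1, almost surely there is a constant $C$, independent of the weights, such that for all large $L$ and all $k\le D_L^\star-C$,*

$$\mathcal E_k(L)\le e^{-\sqrt{\log L}}.$$

*In these layers, all but $o(L)$ queries have all their attention weights equal to $L^{-1+o(1)}$.*

**Sketch of proof.** After $k$ layers, the tokens that have moved appreciably have norm $O(\rho^k)$ and lie at positions with $\log i=O(\rho^{2k})$. This front reaches position $L$ at the depth given by the first term of (1). From then on we track the fraction $e^{-\ell}$ of displaced tokens. If all norms are at most $M$, only queries of norm $\gtrsim\ell/M$ can notice them. So the next layer has $\ell'\gtrsim\ell^2/M^2$, and this repeated squaring gives the second term. ∎

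The next result shows that the order $\log\log L$ is attained under mild conditions, and that the mask is responsible for it.

**Proposition 2.** *Under Assumption 1, the following hold almost surely for large $L$.*

1. *Without the mask, $D_L\ge c\log L/\log\log L$.*
2. *With the mask, suppose that $\|B_k^{-1}\|$ and $\|W_k^{-1}\|$ are bounded and that $|x_1^k|\ge c\rho_-^k$ for some $\rho_->1$. Then $D_L\le\log\log L/\log\rho_-+C$.*

The first token follows the linear recursion $x_1^{k+1}=(I+W_k(I-B_k))x_1^k$. For constant $(B,W)$, the growth condition therefore holds whenever $I+W(I-B)$ has spectral radius above one. Such a network is close to linear attention only on prompts whose length is doubly exponential in the depth.

## 4. Emergence of attention sinks

Proposition 2 waits until the first token captures typical queries directly. Even when $\rho_-=\rho$, this takes about twice the depth in Theorem 1. We now show that Theorem 1 gives the correct depth.

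Let $d=1$, $A_0=1$, $V_k=1$ and $U_k=H/\Gamma_k$. This is the plain residual update, with scores normalized by the population variance:

$$z_i^{k+1}=z_i^k+\sum_{j\le i}p_{ij}^kz_j^k,\qquad p_{ij}^k\propto\exp\big(Hz_i^kz_j^k/\Gamma_k\big),\qquad\Gamma_k=(1+H)^{2k}. \tag{3}$$

For small $H$, Assumption 1 holds with $\rho=2/(1+H)$.

**Theorem 3.** *Consider (3) with $0<H\le10^{-5}$. Almost surely there are finite $n$ and $C$ such that $|D_L-D_L^\star|\le C$ for all large $L$, and*

$$\liminf_{L\to\infty}\ \inf_{k\ge D_L^\star+C}\ \frac1L\sum_{i\le L}\sum_{j\le n}p_{ij}^k\ \ge\ \frac12 .$$

*Moreover, $\rho^{-k}\max_{j\le n}|x_j^k|$ converges to a positive limit.*

By Theorem 1, the same average attention tends to zero for $k\le D_L^\star-C$. The passage from linear attention to sinks thus takes a bounded number of layers.

**Sketch of proof.** Late tokens leave the linear regime while they are still much smaller than the largest initial token, and they never close this gap in score. Hence every large query with the sign of that token, say positive, attends to a fixed initial segment. The avalanche then makes all positive tokens large, at the speed allowed by Theorem 1.

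The main difficulty is a competing avalanche on the negative side, which could drag positive tokens across zero. We exclude this by a compactness argument. In the limit, a vanishing fraction of keys either has no effect on a query or sends it to infinity. ∎

**Remark (Small horizon).** We have not optimized the bound on $H$. The theorem shows that no fixed reduction of the scores prevents the sinks. The same attention weights occur in any dimension when $V_k=I$ and the scores read a single coordinate.

## 5. Random initialization

We now let the width grow. Take $A_0=I_d$, and let the entries of all $U_k$ and $V_k$ be independent, with laws $\mathcal N(0,\beta^2/d^2)$ and $\mathcal N(0,\sigma^2/d)$ respectively. This is the usual scaling, in which the initial scores are of order one.

**Theorem 4.** *Fix $\beta,\sigma>0$ and let $(\log L)^{10}\le d\le L^{1/10}$. There is $C=C(\beta,\sigma)$ such that, with probability tending to one,*

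$$-C\ \le\ D_L-\frac{\log\log L}{\log(1+\sigma^2)}\ \le\ C\log\log\log L .$$

This is the first term of (1) with $\rho=\sqrt{1+\sigma^2}$. Here the tokens have norm about $\sqrt d$, and a linear attention update has norm about $\beta\sigma$. So $D_L$ is the depth at which the error reaches the order of the update that the linear model predicts.

**Sketch of proof.** Independent value matrices make squared norms additive, which identifies $\rho$. The avalanche needs a new argument, because an average of large, nearly orthogonal keys can be small. Gaussian integration by parts, as in the overlap identities of spin glass theory, excludes this for keys of norm $\gg\sqrt{\log L}$. Hypercontractivity, also used for pairs of attention rows by Yang (2026), shows that the number of captured queries concentrates. ∎

## 6. Conclusion

A causal mask leaves the infinite-prompt limit unchanged, but it can shorten the linear regime from nearly $\log L$ layers to order $\log\log L$. In the scalar model we located the transition up to a bounded number of layers and identified the next phase as one of attention sinks.

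Our networks have prescribed or random weights, and have neither token-wise normalization nor feed-forward blocks. The results therefore exhibit one mechanism for sinks, and do not show that trained language models use it. The sink phase for full-rank scores remains open, as does the behavior of the other half of the queries in Theorem 3.

# Appendix

Throughout, $r_i=\sqrt{\log i}$, $R=\sqrt{\log L}$, and $\bar\Phi$ is the standard Gaussian tail. Thus

$$D_L^\star=\frac{\log R}{\log\rho}+\log_2\log R+1.$$

We write $\bar m_i$ for the attention mean in (2) computed with the keys $\xi_j$. The displaced fraction of the prompt is

$$F_k=\frac1L\sum_{i\le L}\min(1,|\Delta_i^k|).$$

## A. Auxiliary lemmas

**Lemma 5.** *Almost surely, the following hold for all large $i$.*

- *(a) $\max_{j\le i}|\xi_j|\le2r_i$ and $\sum_{j\le i}e^{|\xi_j|^2/4}\le Ci$.*
- *(b) For all $|\theta|\le r_i/12$, we have $\sum_{j\le i}e^{\theta\cdot\xi_j-|\theta|^2/2}\ge i/2$ and $|\bar m_i(\theta)-\theta|\le i^{-1/4}$.*
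- *(c) $\sum_{j\le i}j^{-1/4}e^{|\xi_j|^2/2}\le i^{3/4}e^{r_i}$.*
- *(d) If $d=1$, then $|\#\{j\le i:\pm\xi_j\ge s\}-i\bar\Phi(s)|\le i^{2/3}$ for all $s$.*

*Proof.* (a) follows from $\mathbb P(|\xi_j|>2r_j)=j^{-2+o(1)}$, the Borel–Cantelli lemma and the law of large numbers.

For (b), put $w_j=e^{\theta\cdot\xi_j-|\theta|^2/2}$. The variables $w_j$ and $w_j(\xi_j-\theta)$ have means $1$ and $0$. Truncating at $|\xi_j|\le2r_i$ changes these means by $O(1/i)$, and bounds the variables and their $\theta$-gradients by $i^{1/6+o(1)}$. By Hoeffding's inequality, a truncated average deviates by $i^{-1/4}/10$ with probability at most $\exp(-i^{1/6-o(1)})$. Conclude by a union bound over a $1/i$-net and Borel–Cantelli.

In (c), the truncated sum has mean at most $Ci^{3/4}r_i^d$. Apply Markov's inequality and Borel–Cantelli along powers of two.

Part (d) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

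**Lemma 6.** *Let $m(\theta)$ be the attention mean of keys $x_1,\dots,x_i$, and let $\Psi(\theta)=\log\frac1i\sum_je^{\theta\cdot x_j}$.*

- *(a) $\theta\cdot m(\theta)\ge\Psi(\theta)$. In particular, if $d=1$, $\theta>0$ and a fraction at least $e^{-\ell}$ of the keys is at least $N$, then*

$$m(\theta)\ge N-\ell/\theta. \tag{4}$$

- *(b) Suppose $x_j=\xi_j+\Delta_j$ and $|x_j|,|\xi_j|\le M$. Let $p_j(t)$ be the softmax weights of the keys $\xi_j+t\Delta_j$. Then*

$$|m(\theta)-\bar m_i(\theta)|\le(1+2M|\theta|)\sup_{t\in[0,1]}\sum_jp_j(t)|\Delta_j|.$$

*Proof.* (a) holds because $\Psi$ is convex, $\Psi(0)=0$ and $m=\nabla\Psi$. For (b), the mean $m_t$ of the interpolated keys has derivative

$$\sum_jp_j(t)\big[\Delta_j+(\theta\cdot\Delta_j)(\xi_j+t\Delta_j-m_t)\big],$$

and $|\xi_j+t\Delta_j-m_t|\le2M$. ∎

## B. Proofs of Section 3

### B.1 Propagation along the prompt

Say that layer $k$ is *$(b,M)$-controlled* if

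$$|x_j^k|\le M\ \text{ when } r_j\le b,\qquad |\Delta_j^k|\le e^{-r_j(r_j-b)/4}\ \text{ when } r_j>b.$$

**Lemma 7.** *Under Assumption 1, almost surely there is $b_*$, independent of the weights, with the following property. If layer $k$ is $(b,M)$-controlled with $b\ge b_*$ and $M\ge3b$, then layer $k+1$ is $(b',M')$-controlled, where*

$$b'=b+6HM+9,\qquad M'=\rho\max(M,3b').$$

*Proof.* By Lemma 5(a), all tokens with $r_j\le b'$ have norm at most $\max(M,3b')$ at layer $k$. This gives the bound $M'$.

Now let $r=r_i>b'$ and $\theta=B_kx_i^k$. Then $|\theta|\le3Hr\le r/12$ and $M\le r/(6H)$. Put $w_j=e^{\theta\cdot\xi_j-|\theta|^2/2}$, so that $w_j\le e^{|\xi_j|^2/2}$. Lemma 5(c) gives

$$\frac1i\sum_{r_j\le b}w_j\le e^{b^2+b-r^2}\le e^{-r(r-b)}\le\frac14 .$$

By Lemma 5(b), the other keys satisfy $\sum w_j\ge i/4$. They also have $|\Delta_j|\le1$. Hence, for all $j\le i$,

$$p_j(t)\le\frac4i\,w_j\,e^{|\theta|(1+|\Delta_j|)} .$$

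We have $|\Delta_j|\le2M$ when $r_j\le b$, and $|\Delta_j|\le\min(1,j^{-1/4}e^{br/4})$ otherwise. Using Lemma 5(c) again,

$$\sum_jp_j(t)|\Delta_j|\le4e^{r/6}\Big(2Me^{6HMr-r(r-b)}+e^{r-r(r-b)/4}\Big)\le Cr\,e^{-r}\,e^{-r(r-b')/4}.$$

By (2), Lemma 5(b) and Lemma 6(b),

$$|\Delta_i^{k+1}|\le|\Delta_i^k|+\rho\,i^{-1/4}+Cr^3e^{-r}e^{-r(r-b')/4}.$$

The first two terms total at most $(1+\rho)e^{-9r/4}e^{-r(r-b')/4}$. The claim follows for large $b_*$. ∎

### B.2 Proof of Theorem 1

**Step 1: before the front reaches $L$.** Set $b_0=b_*$, $M_k=M_0\rho^k$ and $b_{k+1}=b_k+6HM_k+9$. For large $M_0$, the bound on $H$ gives

$$b_{k+1}\le b_0+9(k+1)+M_k/6\le M_k/3 .$$

By Lemma 7, every layer $k$ is $(b_k,M_k)$-controlled.

Let $k_0$ be the last layer with $M_{k_0}\le R$, so that $k_0=\log R/\log\rho+O(1)$. For $k\le k_0$ and $i\le L$, we get $|x_i^k|\le3R$. If also $i\ge L^{4/9}$, then $|\Delta_i^k|\le i^{-1/8}$. In particular $F_k\le e^{-R^2/10}$.

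**Step 2: after the front reaches $L$.** Let $k=k_0+t$ with $t\le\log_2\log R$. All norms in the prompt are at most $M=3R\rho^t=R^{1+o(1)}$. Suppose that $F_k\le e^{-\ell}$ with $R^{3/2}\le\ell\le R^2/10$, and put $s=\ell/(8M)$.

Discard the indices with $i\le Le^{-\ell/4}$, or $|\xi_i|>s$, or $|\Delta_i^k|>e^{-\ell/4}$. Since $s^2\le\ell$, they form a fraction at most $Ce^{-s^2/4}$.

Each remaining query has $|\theta|\le s\le r_i/12$. Its interpolated scores lie in $[-\ell/8,\ell/8]$, so its interpolated weights are at most $e^{\ell/2}/L$. Also $\sum_j|\Delta_j^k|\le2MLe^{-\ell}$. Lemmas 5(b) and 6(b) then give $|\Delta_i^{k+1}|\le2e^{-\ell/4}$. Therefore

$$F_{k+1}\le e^{-s^2/5}=\exp\big(-\ell^2/(320M^2)\big).$$

The ratio $u_t=M^2/\ell$ thus satisfies $u_0=90$ and $u_{t+1}=320\rho^2u_t^2$, so $u_t\le C^{2^t}$. The condition $\ell\ge R^{3/2}$ persists as long as $2^t\le c\log R$. Hence there is a layer $k_1=D_L^\star-O(1)$ such that

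$$F_k\le e^{-R^{3/2}}\quad\text{for all }k\le k_1. \tag{5}$$

The error bound follows from $\mathcal E_k^2\le4M^2F_k$. Finally, all but $o(L)$ queries have $i\ge L/R$ and norm at most $\log R$. Their scores are bounded in absolute value by $R^{1+o(1)}=o(\log L)$, which gives the claim on the weights. ∎

### B.3 Proof of Proposition 2

1. Let $\eta_k=\max_{i\le L}|\Delta_i^k|$. While $\eta_k\le1$, Lemmas 5(b) and 6(b) give $\eta_{k+1}\le CR^2\eta_k+\rho L^{-1/4}$. Hence $\eta_k\le(CR^2)^kL^{-1/4}$, which is $o(1)$ for $k\le c\log L/\log\log L$.

2. Take the first $k$ with $|x_1^k|\ge C\log L$, for a large $C$, and suppose that $\mathcal E_k<1/10$. Let $u$ be the unit vector along $B_k^\top x_1^k$. By the Glivenko–Cantelli theorem for half-spaces, at least $0.15L$ tokens have $\xi_i\cdot u\ge1$. At most $0.04L$ tokens have $|\Delta_i^k|>1/2$. So at least $L/10$ tokens have bounded norm and give the first token a score of at least $c|x_1^k|\ge2\log L$. By Lemma 6(a), their attention means have norm at least $c'\log L$. Since $W_k^{-1}$ is bounded, $\mathcal E_{k+1}\to\infty$. ∎

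## C. Proof of Theorem 3

In the model (3), recursion (2) reads

$$x_i^{k+1}=\frac{x_i^k+m_i^k(Hx_i^k)}{1+H}.$$

The rescaled tokens $y_i^k=\rho^{-k}x_i^k$ satisfy

$$y_i^{k+1}=\tfrac12y_i^k+\tfrac12\sum_{j\le i}p_{ij}^ky_j^k,\qquad p_{ij}^k\propto\exp(H\rho^{2k}y_i^ky_j^k).$$

The convex hull of each prefix $(y_j^k)_{j\le i}$ is therefore nonincreasing in $k$, and $y_1^k=\xi_1\ne0$. We keep the layers $k_0$ and $k_1$ from Appendix B.2.

### C.1 The sinks

**Choice of $n$.** Apply Lemma 7 adaptively, with $P_k=\max_{r_j\le b_k}|x_j^k|$ and $M_k=\max(3b_k,P_k)$. Suppose that $b_k>20HP_k$ for all large $k$. Then $b_{k+1}\le1.3\,b_k+9$, so $P_k=O(1.3^k)$. This contradicts $P_k\ge\rho^k|\xi_1|$.

Hence there is $k_*$ with $b_{k_*}\le20HP_{k_*}$ and $HP_{k_*}\ge9$. Put

$$n=\lfloor e^{b_{k_*}^2}\rfloor,\qquad Y_*=\rho^{-k_*}P_{k_*}.$$

From $k_*$ on, apply Lemma 7 with $M_k=Y_*\rho^k$ instead. By induction,

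$$b_{k+1}\le27HM_k\le20HM_{k+1}. \tag{6}$$

**The initial segment keeps its size.** Let $Y_k=\max_{j\le n}|y_j^k|$, which decreases to a limit $Y$. Apply (4) to a token attaining this maximum, using its own key. This gives

$$Y_{k+1}\ge Y_k-\frac{\log n}{2H\rho^{2k}Y_k}.$$

We have $\log n\le400H^2Y_*^2\rho^{2k_*}$ and $\rho^2\ge3$. So, while $Y_k\ge Y_*/2$, the decrement is at most $400HY_*3^{-(k-k_*)}$. Summing,

$$Y\ge Y_*/2,\qquad Y_k-Y\le\tfrac{Y}{80}\,3^{-(k-k_*)}. \tag{7}$$

The dynamics is odd. After a global change of sign, we may assume that $\max_{j\le n}y_j^k\ge Y$ for all $k$.

**Later tokens stay behind.** For $j>n$, let $k_j\ge k_*$ be the last layer with $b_{k_j}<r_j$. It is nondecreasing in $j$, and $k_L\le\log R/\log\rho+C$. By (6),

$$r_j\le54HY\rho^{k_j},\qquad |y_j^{k_j}|\le3r_j\rho^{-k_j}\le Y/2.$$

We claim that

$$Y-y_j^k\ge\tfrac Y4\,2^{-(k-k_j)}\quad\text{for } j>n,\ k\ge k_j. \tag{8}$$

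Suppose this holds up to layer $k$, and let $k_j\le k$. Then every key seen by token $j$ is at most $Y_k$, so

$$Y-y_j^{k+1}\ge\tfrac12(Y-y_j^k)-\tfrac12(Y_k-Y).$$

Iterating and using (7),

$$2^{k+1-k_j}(Y-y_j^{k+1})\ge\frac Y2-\sum_{l\ge k_j}2^{l-k_j}(Y_l-Y)\ge\frac Y2-\frac{3Y}{80}.$$

This proves (8).

Now let $i>n$, $k\ge k_i$ and $y_i^k\ge Y/3$. Compare the score of a key $j\in(n,i]$ with that of the largest initial token. Using (8) and $12\cdot54^2H\le1/2$,

$$p_{ij}^k\le\exp\Big(-\tfrac1{12}HY^2\rho^{2k}2^{-(k-k_j)}\Big)\le j^{-2(3/2)^{k-k_j}}.$$

By dominated convergence,

$$\sum_{j>n}p_{ij}^k\longrightarrow0\quad\text{as }k\to\infty,\text{ uniformly over such } i. \tag{9}$$

It remains to show that half of the prompt reaches $y_i^k\ge Y/3$ by layer $D_L^\star+C$.

### C.2 Positive tokens stay positive

**Lemma 8.** *Fix an integer $u\ge0$ and a sequence $\varepsilon_L\to0$. All but $o(L)$ of the indices $i\le L$ with $\xi_i>0$ satisfy $x_i^{k_1+u}\ge\varepsilon_L$.*

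*Proof.* Consider the empirical law of $(i/L,x_i^{k_1},x_i^{k_1+1},\dots)$ on the compact space $[0,1]\times[-\infty,\infty]^{\mathbb N}$. Let $(S,X_0,X_1,\dots)$ have the law of a subsequential limit. By (5), we may identify $x_i^{k_1}$ with $\xi_i$. So $S$ is uniform and $X_0$ is an independent standard Gaussian. It suffices to show that $X_u>0$ on $\{X_0>0\}$. All statements about the limit hold almost surely. We first establish three rules.

**(R1)** *If $\mathbb P(S<a,X_u=+\infty)>0$, then $X_{u+1}=+\infty$ on $\{S>a,X_u>0\}$. The same holds with the signs reversed.*

This is (4) with $\ell$ fixed and $N$ arbitrarily large. Since $S$ has no atoms, it follows that the values $\pm\infty$ are absorbing.

**(R2)** *If $X_u=X_0$ on $\{S<a\}$, then $X_{u+1}\in\{X_0,\operatorname{sign}(X_0)\cdot\infty\}$ on $\{S<a\}$.*

At layer $k_1+u$, outside a set $J$ of size $o(L)$, the tokens $j\le aL$ satisfy $x_j=\xi_j+o(1)$ uniformly. The law of large numbers and the Cauchy–Schwarz inequality give, uniformly for $i\le aL$ and bounded $\theta$,

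$$\frac1L\sum_{j\le i}e^{\theta x_j}=\frac iL\,e^{\theta^2/2}+G_i(\theta)+o(1),\qquad G_i(\theta)=\frac1L\sum_{j\in J,\,j\le i}e^{\theta x_j}.$$

The function $G_i$ is log-convex, and $G_i(0)=o(1)$. Let $\vartheta_i=\inf\{\theta>0:G_i(\theta)\ge1\}$. Fix $\varepsilon>0$, and take $i\ge\varepsilon L$ and $\theta\in[\varepsilon,1/\varepsilon]$.

- If $\theta\le\vartheta_i-\varepsilon$, log-convexity gives $G_i=o(1)$ on $[0,\theta+\varepsilon/2]$. Convexity of $\Psi$ then gives $m_i(\theta)=\theta+o(1)$.
- If $\theta\ge\vartheta_i+\varepsilon$, log-convexity gives $G_i(\theta)\to\infty$. So $m_i(\theta)\to\infty$ by Lemma 6(a).

The thresholds $\vartheta_i$ are monotone in $i$. By Helly's theorem, along a further subsequence they converge to a monotone function of $i/L$. Its graph is a null set for $(S,HX_0)$. Letting $\varepsilon\to0$ proves (R2) for $X_0>0$. The case $X_0<0$ is symmetric.

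**(R3)** *Let $f_\theta(x)=xe^{\theta x}$, with $f_\theta(-\infty)=0$. If $\mathbb E[f_\theta(X_u);S<a]>0$ for all $\theta,a>0$, then $X_{u+1}\ge X_u/2$ on $\{X_u>0\}$.*

The function $f_\theta$ is continuous and bounded below on the extended line. So, for large $L$, the numerator of $m_i(\theta)$ is positive when $i/L$ is in a neighborhood of $a$. The rule follows because $m_i$ is nondecreasing in $\theta$.

**Induction.** Let $a_u$ be the largest $a\in[0,1]$ such that $X_0=\dots=X_u$ on $\{S<a\}$, and set $a_{-1}=1$. Let $\pi_u$ be the largest $a\in[0,1]$ such that $\mathbb P(S<a,X_u=+\infty)=0$. Both sequences are nonincreasing. We prove the following by induction on $u$, the case $u=0$ being trivial.

1. $X_u>0$ on $\{X_0>0\}$.
2. On $\{S<\min(\pi_u,a_{u-1})\}$, either $X_u=X_0$, or $X_0<0$ and $X_u=-\infty$.
3. On $\{a_{u-1}<S<\pi_u,\ X_0<0\}$, we have $X_u=-\infty$.

Assume these hold at $u$. We check the hypothesis of (R3). For $a>\pi_u$ the expectation is infinite. Given $S<\min(\pi_u,a_{u-1})$, the conditional expectation is at least $\mathbb Ef_\theta(X_0)>0$, by item 2. Given $a_{u-1}<S<\pi_u$, it is positive by items 1 and 3. So (R3) gives item 1 at $u+1$. Item 2 at $u+1$ follows from (R2).

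For item 3, suppose that $a_u<\pi_{u+1}$. Let $v\ge1$ be the first index with $a_v=a_u$, so that $a_{v-1}>a_u$. By (R2) and the definition of $a_v$, we have $\mathbb P(S<a,|X_v|=\infty)>0$ for every $a>a_u$. When $a<\pi_{u+1}\le\pi_v$, these infinite values are negative, and they persist to step $u$. By (R1), $X_{u+1}=-\infty$ on $\{S>a_u,X_u<0\}$. Finally, items 2 and 3 show that $X_0<0$ implies $X_u<0$ on $\{S<\pi_u\}$. ∎

### C.3 The avalanche

Fix a small $\varepsilon>0$. We consider layers $k_0+t$ with $t\le t_1=\lceil\log_2\log R\rceil+C_1$. The constant $C_1$ is chosen below and does not depend on $\varepsilon$. These layers exceed $k_1$ by a bounded amount.

By (5) and Lemma 8, in each of these layers at least a third of every prefix of length $i\in[\varepsilon L,L]$ is nonnegative. So (4) gives $m_i(\theta)\ge-\log3/\theta$ for $\theta>0$. A token above a large constant therefore keeps at least $0.9$ of its value in each layer. Since $|\Delta_i^{k_0}|\le1$,

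$$x_i^{k_0+t}\ge0.9^t\,\xi_i/2\qquad\text{for } i\in[\varepsilon L,L]\text{ with }\xi_i\ge R^{1/10}. \tag{10}$$

Split $[\varepsilon L,2\varepsilon L]$ into consecutive blocks of length about $\varepsilon L/R$. By Lemma 5(d), each block contains at least $Le^{-s^2}$ tokens with $\xi_i\ge s$, for every $s\in[R^{1/10},R/2]$.

We construct $\ell_t$ and $N_t$ such that, at layer $k_0+t$, at least $Le^{-\ell_t}$ tokens located before block $t$ have value at least $N_t$. For any fixed $t_0$, the largest initial token provides

$$\ell_{t_0}=R^2,\qquad N_{t_0}=cR\rho^{t_0}.$$

By (4), any later token with $Hx_i\ge4\ell_t/N_t$ has $m_i\ge3N_t/4$. At the next layer its value is at least $N_{t+1}=2N_t/3$. By (10), this applies to every token of block $t$ with

$$\xi_i\ge s_t=\max\Big(R^{1/10},\ \frac{8\ell_t}{HN_t\,0.9^t}\Big).$$

Put $v_t=64\,\ell_t/(HN_t0.9^t)^2$. Provided that $s_t\le R/2$, we may take

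$$\ell_{t+1}=s_t^2=\max(R^{1/5},\ \ell_tv_t).$$

Since $0.9\rho>1$, we can fix $t_0$ so that $v_{t_0}\le1/6$. Until $\ell_t$ reaches $R^{1/5}$, we have $v_{t+1}\le3v_t^2$, and hence

$$3v_t\le2^{-2^{t-t_0}}.$$

In particular $s_t\le R/2$ at every step. For large $C_1$, the value $R^{1/5}$ is reached before step $t_1$ and is then kept. Also $N_{t_1}\ge cR(2/3)^{t_1}=R^{1-o(1)}$.

At layer $k_0+t_1$, every token after position $2\varepsilon L$ with $x_i\ge R^{-1/2}$ therefore satisfies $Hx_i\ge4\ell_{t_1}/N_{t_1}$. By Lemma 8, there are at least $(1/2-2\varepsilon-o(1))L$ such tokens. At the next layer $k$, each has value at least $2N_{t_1}/3$. Its score with the largest initial token is then at least

$$Hx_iY\rho^k\ \ge\ cR^2(2\rho/3)^{t_1}\ \gg\ \log L .$$

By (4), $m_i\ge(1-o(1))Y\rho^k$, so $y_i^{k+1}\ge Y/3$. The same inequality preserves this bound at all later layers.

This gives $D_L\le k_0+t_1+2\le D_L^\star+C$. The matching lower bound is Theorem 1. The statement on attention follows from (9) by letting $\varepsilon\to0$, and the last statement follows from (7). ∎

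## D. Proof of Theorem 4

Divide all tokens by $\sqrt d$, so that $U_k$ has $\mathcal N(0,\beta^2)$ entries. In this appendix, $\rho=\sqrt{1+\sigma^2}$, $\Delta_i^k=z_i^k-\bar z_i^k$ and $m_i^k=\sum_jp_{ij}^kz_j^k$. The quantity $F_k$ is defined from these $\Delta_i^k$, and $\bar m_i^k$ is the causal attention mean computed from the tokens $\bar z^k$.

### D.1 Typical behavior of the weights

The matrix $U_k$ is independent of the inputs of layer $k$, and $V_k$ is independent of those inputs and of $U_k$. By Gaussian tail bounds and a union bound, the following hold with probability $1-o(1)$, for all $k\le C\log R$ and $i,j\le L$.

- (a) $|z_i^{k+1}|^2=(1\pm R^{-2})(|z_i^k|^2+\sigma^2|m_i^k|^2)$ and $|V_km_i^k|\ge\sigma|m_i^k|/2$.
- (b) $|a^\top U_ka'|\le CR|a||a'|$ for all $a,a'$ among the vectors $z_j^k,\bar z_j^k,\Delta_j^k$.
- (c) $\|V_k\|\le C$, $\|U_k\|\le C\sqrt d$, and $|\bar z_i^k\cdot\bar z_j^k-\mathbf 1_{i=j}|\le R^{-6}$.

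For (c), note that each layer of the linear network is within $C/\sqrt d$ of the identity. For the same reason,

$$\mathcal E_k^2=(1+o(1))\,\frac dL\sum_i|\Delta_i^k|^2.$$

By (a), $\max_i|z_i^k|\le2\rho^k$ and $|z_1^k|\ge\rho^k/2$. With probability $1-o(1)$, we also have

$$\frac1L\sum_{i\le L}|\bar m_i^k-\Gamma_kU_k\bar z_i^k|\le L^{-1/3}. \tag{11}$$

To see this, condition on the weights and on $\bar z_i$. Put $\theta=U_k\bar z_i$ and $w_j=e^{\theta\cdot\bar z_j-\theta^\top\Gamma_k\theta/2}$, where $\theta^\top\Gamma_k\theta\le C$ by (c). The vectors $w_j(\bar z_j-\Gamma_k\theta)$, $j<i$, are independent and centered, with bounded second moment. By (b), every $w_j$ with $j\le i$ lies in $[e^{-CR},e^{CR}]$. So the $i$-th term of (11) has mean at most $e^{CR}i^{-1/2}$ on the event above, and Markov's inequality concludes.

### D.2 Lower bound on the critical depth

Let $|\Delta_i^k|\le1$, and interpolate the query and the keys between $\bar z^k$ and $z^k$. By (b), the scores are bounded by $CR\rho^k$, and their derivatives by $CR\rho^k(|\Delta_i|+|\Delta_j|)$. Differentiating as in Lemma 6(b) gives

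$$|m_i^k-\bar m_i^k|\le e^{CR\rho^k}\Big(|\Delta_i^k|+\frac1i\sum_{j\le i}\min(1,|\Delta_j^k|)\Big).$$

Sum over $i$, using (11) and $\sum_{i\le L}1/i\le1+R^2$. This yields

$$F_{k+1}\le e^{CR\rho^k}(F_k+L^{-1/3}).$$

Hence $F_k\le e^{C'R\rho^k}L^{-1/3}\le L^{-1/4}$ while $\rho^k\le cR$. In that range, $\mathcal E_k^2\le Cd\rho^{2k}L^{-1/4}\to0$.

### D.3 Upper bound on the critical depth

We use two classical facts about standard Gaussian vectors $G,G'$.

- A $1$-Lipschitz function of $G$ exceeds its median by $s$ with probability at most $\bar\Phi(s)$ (Borell, 1975).
- If $G,G'$ are jointly Gaussian with cross-covariance $\varrho I$, then (Nelson, 1973)

$$\mathbb P(G\in E,G'\in E')\le\big(\mathbb P(G\in E)\,\mathbb P(G'\in E')\big)^{1/(1+|\varrho|)}.$$

Let $\tau=\lceil\log_2\log R\rceil+3$ and $\kappa=\min(1,\sigma/60)$. Let $k_2$ be the first layer with $\kappa^\tau\rho^{k_2}/2\ge R\log R$. Then $k_2=\log R/\log\rho+O(\log\log R)$. Put $N_t=\kappa^t\rho^{k_2}/2$, and split $(L/2,L]$ into $\tau$ nearly equal blocks, numbered from $0$.

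Suppose that, at layer $k=k_2+t$, at least $Le^{-\ell_t}$ tokens before block $t$ have norm at least $N=N_t$, where $\ell_t\le R^2$. The first token gives this for $t=0$, with $\ell_0=R^2$. We may assume that $\mathcal E_k<1/10$.

**Concentration of counts.** Condition on the inputs of layer $k$. Since $d\ge R^{20}$, at least half of the queries in block $t$ have $|\Delta_i^k|\le R^{-6}$. We keep only those.

Their vectors $\theta_i=U_kz_i^k$ are $\mathcal N(0,\beta_i^2I)$ with $\beta_i=\beta(1+o(1))$. By (c), their pairwise correlations are $O(R^{-6})$. Consider events $E_i$, each determined by $\theta_i$ and of probability at least $L^{-1/2}$. Nelson's inequality gives, for $i\ne i'$,

$$\mathbb P(E_i\cap E_{i'})\le(1+O(R^{-4}))\,\mathbb P(E_i)\,\mathbb P(E_{i'}).$$

By Chebyshev's inequality, among any $cL/\tau$ such events, at least half of the expected number occur, with probability $1-O(R^{-4})$.

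**A single query.** Fix $i$. Let $s=C(1+\ell_t/N)$ with $C$ large, and let $q=\bar\Phi(s)$. Then $s=o(R)$ and $q=L^{-o(1)}$.

Each key of norm at least $N$ has score at least $\beta_isN$ with probability at least $q$. So, with probability at least $q/2$, a fraction at least $q/2$ of these keys do. On that event,

$$\Psi(\theta_i)\ge\beta_isN-\ell_t-\log(2/q)\ge\beta_isN/2.$$

Let $J$ be the set of keys of norm at least $N/10$. Let $\Psi^<$ be defined like $\Psi$, with the sum restricted to the other keys. Call $i$ *saturated* if the median of $\Psi^<(\theta_i)$ is at least $N$.

Suppose that $i$ is not saturated. Since $\Psi^<$ is $N/10$-Lipschitz,

$$\mathbb P\big(\Psi^<(\theta_i)\ge N+\beta_isN/4\big)\le\bar\Phi(5s/2)\le q/4 .$$

So the total weight $p(J)$ is at least $1/2$ with probability at least $q/4$. In particular $\mathbb E\,p(J)\ge q/8$.

For $j\in J$ and $u_j=z_j/|z_j|$, Gaussian integration by parts gives

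$$\beta_i^2\,\mathbb E\big[p_{ij}(|z_j|-u_j\cdot m_i)\big]=\mathbb E[p_{ij}\,\theta_i\cdot u_j]\le4\beta_iR\,\mathbb E\,p_{ij}+\beta_iL^{-8}.$$

Sum over $J$ and use $N\gg R$. We obtain

$$\mathbb E\big[p(J)\,|m_i|\big]\ge\frac N{15}\,\mathbb E\,p(J).$$

Since $|m_i|\le2\rho^k\le N(\log R)^C$, it follows that

$$\mathbb P(|m_i|\ge N/30)\ge q\,(\log R)^{-C}. \tag{12}$$

**One layer.** Suppose first that at least half of the retained queries are saturated. Then $cL/\tau$ of them have $\Psi(\theta_i)\ge N$. By Lemma 6(a) and (c), these have $|m_i|\ge cN/\sqrt d$. Their linear updates have norm at most $C/\sqrt d$. So (a) gives $\mathcal E_{k+1}\ge cN/\sqrt\tau-C\to\infty$, and we are done.

Otherwise, (12) and (a) give the induction hypothesis at $t+1$, with

$$\ell_{t+1}=C\max\big((\ell_t/N_t)^2,\ \log\log R\big)\le R^2.$$

**Conclusion.** The ratio $v_t=\ell_t/N_t^2$ satisfies $v_0\le(\log R)^{-2}$, and $v_{t+1}\le Cv_t^2$ until the second term in the maximum takes over. This happens within $\tau$ steps. At that layer, a fraction $(\log R)^{-C}$ of the tokens has norm at least $R$, so the error diverges.

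The total failure probability is $O(\tau R^{-4})+o(1)$. Hence $D_L\le k_2+\tau$ with probability tending to one. Since $\log R/\log\rho=\log\log L/\log(1+\sigma^2)$, this proves the theorem. ∎
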